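# Limits of Linear and Semidefinite Relaxations for Maximum Utility Product Pricing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well linear and semidefinite relaxations can bound the optimal revenue in maximum utility pricing with $m$ products and $n$ customer segments. The constraints may depend arbitrarily on the reservation prices, while the segment sizes enter only the objective. Myklebust, Sharpe and Tunçel measured their heuristics against a large lifted LP, and analyzed the single-price heuristic against the trivial bound in which all customers pay their highest reservation prices. We observe that the lifted LP never improves the trivial bound by more than a factor of two. We then prove that, for every $\epsilon>0$, there is a $\delta>0$ such that relaxations of size $2^{n^{\delta}}$ fail in two ways in the worst case. First, they return a $1-\epsilon$ fraction of the trivial bound on instances where a single price is within $1+\epsilon$ of optimal. Second, their gap is at least $m^{1-\epsilon}$ on instances with $n\le m^2$. Linear programs with $2n+1$ inequalities and gap at most $\min\{m,2\sqrt n\}$ always exist, so the exponent is best possible. The results need no complexity assumption.

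**Keywords:** optimal product pricing, envy-free pricing, integrality gap, extended formulations, semidefinite programming

**AMS Subject Classification:** 90C11, 90C22, 90C27, 91B24, 68Q17

## 1 Introduction

We consider a company that prices its products for customer segments with known *reservation prices*. Each customer buys a product of largest surplus, provided that this surplus is nonnegative. This is the maximum utility model of Dobson and Kalish [6], also studied as *envy-free pricing*; see [12]. Large instances are solved by heuristics, and the quality of the resulting prices is certified by a relaxation. For formulations and comparisons of their LP relaxations, see [10, 17].

Myklebust, Sharpe and Tunçel [16] supply two such certificates. The first is a lifted LP with $\Theta(nm^2)$ variables and constraints. On their random instances with $m=n=100$, their best heuristic reaches about two thirds of its value. The second is their Proposition 27, which extends the analysis in [12] of the single-price heuristic `Guru`. Its proof compares the heuristic with the *trivial bound*, in which all customers pay their highest reservation prices. It is natural to expect that a stronger lifting would give a much better certificate.

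We show that in the worst case it does not. Our results cover every linear or semidefinite relaxation of size up to $2^{n^\delta}$, for a small $\delta>0$, whose constraints do not depend on the segment sizes. This includes the lifted LP and a small polynomial number of rounds of the standard lift-and-project hierarchies applied to it. The ratio in Proposition 27 is, up to a factor $1-\epsilon$, the best that these relaxations can certify. In terms of the dimensions alone, the best gap is $\min\{m,\sqrt n\}$, up to an arbitrarily small loss in the exponent.

Earlier lower bounds for this problem concern algorithms and rest on complexity assumptions; see Briest [3] and Chalermsook, Laekhanukit and Nanongkai [5]. The latter prove hardness $m^{1/2-\epsilon}$ for segments of unit size under the Exponential Time Hypothesis. We borrow from this line of work the use of budget levels, in which cheap products draw away customers with higher budgets. We know of no earlier lower bound for arbitrary approximate relaxations of the problem.

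Our notion of relaxation follows the one that Bazzi, Fiorini, Pokutta and Svensson [1] use for stable sets. They rule out constant gaps at polynomial size and, using [9], obtain a square-root upper bound. A reduction from stable sets with one product and one segment per vertex cannot give a gap above $2\sqrt m$ (see Proposition 6), so our instances are built differently.

General size lower bounds for constraint satisfaction problems were proved in [14, 15]. Exponential bounds for semidefinite programs were recently obtained by Kothari and Lin [13] and, through bounded independence, in [8]. Our analytic tool is of this kind. The idea of factorizing a matrix-valued function after applying noise is from [13]. We prove the version that we need in full, and claim no novelty for the principle. Our main contributions are the pricing instances and the tight bounds that they give.

The next section fixes the notation, states the results and outlines the rest of the paper.

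## 2 Notation and the Main Bounds

Let $R_{ij}\ge0$ be the reservation price of segment $i\in[n]$ for product $j\in[m]$, and let $N_i\ge0$ be the size of segment $i$. We assume $\bar R_i:=\max_j R_{ij}>0$ for every $i$. A feasible solution consists of prices $\pi\in\mathbb R^m_+$ and a purchase of at most one product by each segment. Segment $i$ may buy product $j$ only if
$$R_{ij}-\pi_j\ge0\quad\text{and}\quad R_{ij}-\pi_j\ge R_{ij'}-\pi_{j'}\quad\forall j'.$$
The *payment vector* $p\in\mathbb R^n_+$ of the solution lists the price paid by each segment, with $p_i=0$ if segment $i$ buys nothing. We write
$$\mathrm{OPT}(N):=\max_p N^\top p,\qquad W(N):=\sum_i N_i\bar R_i,\qquad G(N):=\max_{v>0}\; v\sum_{i:\bar R_i\ge v}N_i .$$
Here $W$ is the trivial bound and $G$ is the revenue of `Guru`, so $G\le\mathrm{OPT}\le W$. If $\bar R_1\ge\dots\ge\bar R_n$, the proof of [16, Proposition 27] gives
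$$\frac{W(N)}{G(N)}\le\min\left\{\sum_{i:N_i>0}\frac{N_i}{N_1+\dots+N_i},\ \ n-\sum_{i=1}^{n-1}\frac{\bar R_{i+1}}{\bar R_i}\right\}.\tag{1}$$
Both bounds follow from $(N_1+\dots+N_i)\bar R_i\le G(N)$, the second after summation by parts. We denote the second by $\Phi(R)$. It depends only on the set of distinct row maxima.

A *relaxation of size $S$* for $R$ is a set
$$\mathcal K=\{p\in\mathbb R^n:\ \mathcal L(p,y)\succeq0\text{ for some }y\}$$
that contains every payment vector, where $\mathcal L$ is an affine map into the symmetric $S\times S$ matrices. A linear program with $S$ inequalities is the case of diagonal matrices. The coefficients need not be efficiently computable. Define
$$z_{\mathcal K}(N):=\sup_{p\in\mathcal K}N^\top p,\qquad \mathrm{gap}(\mathcal K):=\sup_{N\ge0,\ N\ne0}\frac{z_{\mathcal K}(N)}{\mathrm{OPT}(N)}.$$
The requirement that $\mathcal K$ be independent of $N$ cannot simply be dropped, since the single inequality $N^\top p\le\mathrm{OPT}(N)$ would then be exact. The *box* $\{p:0\le p_i\le\bar R_i\ \forall i\}$ is a relaxation with value $W(N)$.

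Our first result applies to every prescribed distribution of highest reservation prices.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and let $h$ be sufficiently large in terms of $\epsilon$. Let $0<V_1\le\dots\le V_h$, let $w_1,\dots,w_h\ge0$ be not all zero, and put*
$$W_0:=\sum_\ell w_\ell V_\ell,\qquad G_0:=\max_\lambda V_\lambda\sum_{\ell\ge\lambda}w_\ell,\qquad\Gamma:=W_0/G_0\in[1,h].$$
*There exist an integer $L$ and a matrix $R$, with $m=n\le h^{1+\epsilon}\Gamma$ and with row maxima $V_1,\dots,V_h$, that have the following property. For every relaxation $\mathcal K$ of size at most $2^{h^{\epsilon/200}}$, there is an $N$ with*
$$z_{\mathcal K}(N)\ge(1-\epsilon)W(N)\qquad\text{and}\qquad\mathrm{OPT}(N)\le(1+\epsilon)G(N).$$
*This $N$ divides each $w_\ell$ equally among its own $L$ segments of row maximum $V_\ell$ and is zero elsewhere. In particular, $W(N)=W_0$ and $G(N)=G_0$.*

**Corollary 2.** *Let $\epsilon$ and $h$ be as above, and consider relaxations of size at most $2^{h^{\epsilon/200}}$.*

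1. *For all $0<V_1\le\dots\le V_h$, there is a matrix $R$ with these row maxima and $m=n\le h^{2+\epsilon}$ for which every such relaxation has gap at least $(1-2\epsilon)\Phi(R)$. The box has gap at most $\Phi(R)$.*
2. *There is a matrix $R$ with $h\le m=n\le h^{1+2\epsilon}$ for which every such relaxation has $z_{\mathcal K}(N)\ge(1-4\epsilon)(\ln n)\,\mathrm{OPT}(N)$ for some nonzero $N\in\{0,1\}^n$. For all such $N$, the box has ratio at most $1+\ln n$.*

*Proof.* The upper bounds follow from (1). For the first lower bound, take $w_\ell:=1/V_\ell-1/V_{\ell+1}$ with $1/V_{h+1}:=0$. Then $G_0=1$ and $W_0=\Phi(R)$. For the second, take $w_\ell:=1$ and $V_\ell:=1/(h-\ell+1)$, so that $G_0=1$ and $\ln h\le W_0\le1+\ln h$. Then multiply $N$ by $L$. $\square$

The instances of Theorem 1 have as many products as segments, and their gaps do not exceed the order of $\sqrt m$. Our second result shows that a gap almost as large as $m$ is unavoidable.

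**Theorem 3.** *Let $\epsilon\in(0,1)$ and let $m$ be sufficiently large in terms of $\epsilon$. There is a matrix $R$ with $m$ products, at most $m^2$ segments, and integer entries of $O(m\log m)$ bits, for which every relaxation of size at most $2^{m^{\epsilon/200}}$ has gap at least $m^{1-\epsilon}$.*

The reservation prices and segment sizes in Theorem 3 span an exponential range. By (1), this is necessary for so large a gap. In both theorems, all nonzero entries in a row of $R$ are equal.

In Section 3 we examine the lifted LP and give the upper bounds that match Theorem 3. In Section 4 we show that a small relaxation cannot tell random segment sizes from planted ones that look random locally. In Section 5 we construct the instances and prove the two theorems. Section 6 contains brief conclusions.

## 3 The Lifted LP and Two Small Relaxations

Let $U_j:=\max_iR_{ij}$. Call a convex formulation *segmentwise* if it has the following three properties.

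- Its variables are the prices $\pi$ and private variables of each segment, which determine that segment's payment linearly.
- Each constraint involves the private variables of at most one segment.
- For every $0\le\pi\le U$ and every utility-maximizing decision of segment $i$ at $\pi$, the constraints on $\pi$ and on segment $i$ can be satisfied with the corresponding payment.

The lifted LP [16, (2)] is segmentwise. In its notation, take $p_{ij}=\pi_j\theta_{ij}$ and $v_{ijk}=\pi_k\theta_{ij}$. Here we read its third group of constraints with the sign that makes it valid, namely $v_{ijk}\ge p_{ij}-(R_{ij}-R_{ik})\theta_{ij}$.

**Proposition 4.** *On every instance, a segmentwise formulation has value at least $W(N)/2$.*

*Proof.* Fix $i$ and a product $j$ with $R_{ij}=\bar R_i$. Obtain $\pi^i$ from $U$ by lowering the $j$th price to $\bar R_i$. At $\pi^i$, buying $j$ maximizes the utility of segment $i$, which then pays $\bar R_i$. Average this solution of the constraints of segment $i$ with a solution at $U-\pi^i$. The payment is at least $\bar R_i/2$, and the price vector is $U/2$ for every $i$. Hence the $n$ averaged solutions form one feasible point. $\square$

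**Example 5.** *Let $m:=1$, $R_{i1}:=2^{-i}$, $N_1:=2$, and $N_i:=2^{i-1}$ for $i\ge2$. Then $\mathrm{OPT}=G=1$ and $W=(n+1)/2$. Thus the lifted LP has gap at least $(n+1)/4$ with a single product.*

Much smaller linear programs do better in the worst case. The second part of the next proposition is the analogue of the square-root bound for stable sets in [1, 9].

**Proposition 6.** *Every $R$ has a linear relaxation with $2n+1$ inequalities and gap at most $m$. It also has one with $2n+1$ inequalities and gap at most $2\sqrt n$.*

*Proof.* For the first, use
$$p_i\le\sum_{l:\bar R_l\le\bar R_i}\bar R_l\,y_l\quad\forall i,\qquad y\ge0,\qquad\sum_l y_l\le m.$$
Given a feasible solution, start from $y=0$. For each product sold, add one to $y_l$, where $l$ is a buyer of that product with least $\bar R_l$. The price of the product is at most $\bar R_l$, so the inequalities hold. The value of this LP is at most $mG(N)$.

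For the second, let $a$ maximize $\prod_ip_i$ over the closed convex hull of the payment vectors. Then $a>0$, and first-order optimality shows that $\sum_ip_i/a_i\le n$ is valid. Add this inequality to the box. A point $p$ of the resulting set has at most $\sqrt n$ coordinates with $p_i>\sqrt n\,a_i$. Each contributes at most $N_i\bar R_i\le\mathrm{OPT}(N)$. The other coordinates together contribute at most $\sqrt n\,N^\top a\le\sqrt n\,\mathrm{OPT}(N)$. $\square$

We do not claim that $a$ can be found efficiently.

For general dimensions, put $\mu:=\min\{m,\lfloor\sqrt n\rfloor\}$. When $\mu$ is large, apply Theorem 3 with $\mu$ products and pad the matrix with zero columns and repeated rows. At size $2^{\mu^{\epsilon/200}}$ the gap is then at least $\mu^{1-\epsilon}$, whereas Proposition 6 gives $O(\mu)$.

## 4 Bounded Independence and Semidefinite Relaxations

Let $\Omega$ be a finite set and let $g$ be uniform on $\Omega^t$. A function on $\Omega^t$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Every function has an orthogonal decomposition $f=\sum_if_i$, in which $f_0+\dots+f_d$ is the projection of $f$ onto the functions of degree at most $d$.

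For $\omega\in\mathbb C$, put $T_\omega f:=\sum_i\omega^if_i$. Equivalently, $T_\omega$ applies $\omega I+(1-\omega)\mathbb E$ in each coordinate. For $\rho\in[0,1]$, the value $T_\rho f(g)$ is the mean of $f$ after each coordinate of $g$ is resampled with probability $1-\rho$.

We write $|\cdot|$ for the Frobenius norm and $\|f\|_r:=(\mathbb E|f(g)|^r)^{1/r}$. A function is *psd* if all its values are real positive semidefinite matrices.

### 4.1 Low-Degree Approximation After Noise

The first lemma uses a conformal map, in the manner of [7].

**Lemma 7.** *Let $f$ take real symmetric matrix values, let $\rho\in(0,1)$ and let $d$ be a positive integer. There is a function $E$ of degree at most $d$, with real symmetric values, such that*
$$\|T_\rho f-E\|_4\le(1-\rho)^{-10}\exp\!\big(-d(1-\rho)^{10}\big)\,\|f\|_4 .$$

*Proof.* First consider one coordinate, allowing complex matrix values. Write the function as $a+b$, with $a$ constant and $\mathbb Eb=0$. Then $\mathbb E|a+b|^4=|a|^4+\mathbb E\,\Psi(a,b)$, where
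$$\Psi(a,b):=2|a|^2|b|^2+\big(2\,\mathrm{Re}\langle a,b\rangle+|b|^2\big)^2 .$$
The inequality $(u+v)^2\le2u^2+2v^2$ gives both $\Psi\le10|a|^2|b|^2+2|b|^4$ and $|b|^4\le4\Psi$. Also $|a|^2|b|^2\le\Psi/2$. So for $|\omega|\le1/4$,
$$\Psi(a,\omega b)\le|\omega|^2\big(10|a|^2|b|^2+2|b|^4\big)\le13|\omega|^2\Psi(a,b)\le\Psi(a,b).$$
Thus $T_\omega$ is a contraction in $\|\cdot\|_4$ for these $\omega$, and also for $\omega=1$. In one coordinate, $T_\omega$ is affine in $\omega$. It is therefore a contraction throughout the convex hull $\mathcal D$ of this disc and the point $1$. Applying it one coordinate at a time gives the same conclusion on $\Omega^t$.

For $|\zeta|<1$, let $\psi(\zeta):=1-(1-\zeta)^{1/10}$. This point lies on a segment from $1$ to $1-2^{1/10}e^{i\vartheta}$ for some $|\vartheta|<0.16$. The latter endpoint has modulus at most $|\vartheta|+2^{1/10}-1<1/4$. Hence $\psi(\zeta)\in\mathcal D$.

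Expand $T_{\psi(\zeta)}f=\sum_i\zeta^iF_i$. Cauchy's estimate gives $\|F_i\|_4\le\|f\|_4$. Since $\psi(0)=0$ and $\psi$ has real Taylor coefficients, $F_i$ is a real linear combination of $f_0,\dots,f_i$. Take $\zeta:=1-(1-\rho)^{10}$, so that $\psi(\zeta)=\rho$, and let $E:=\sum_{i\le d}\zeta^iF_i$. The error is at most $\zeta^d\|f\|_4/(1-\zeta)$. $\square$

**Lemma 8.** *Let $B$ be psd and let $\rho\in[0,1]$. Then $B':=T_\rho B-(T_\rho B^{1/2})^2$ is psd, and $\|B'\|_2^2\le\frac12\|B\|_2^2$.*

*Proof.* Fix $g$, and let $C_1,C_2$ be the values of $B^{1/2}$ at two independent resamplings of $g$. Then $B'(g)=\frac12\mathbb E(C_1-C_2)^2\succeq0$. By Jensen's inequality,
$$|B'(g)|^2\le\tfrac14\,\mathbb E\,\mathrm{tr}(C_1-C_2)^4 .$$
We have $-C_2\preceq C_1-C_2\preceq C_1$. Applying Weyl's monotonicity theorem separately to the positive and negative eigenvalues gives $\mathrm{tr}(C_1-C_2)^4\le\mathrm{tr}\,C_1^4+\mathrm{tr}\,C_2^4$. Thus $|B'(g)|^2\le\frac12T_\rho(|B|^2)(g)$. Now average over $g$. $\square$

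**Lemma 9.** *Fix $\eta\in(0,1)$ and let the integer $s$ be sufficiently large in terms of $\eta$. Put $d:=\lceil(s/\eta)^{11}\rceil$ and $\sigma:=(1-\eta/s)^s$. For every psd function $B$ with $\mathrm{tr}\,B\le1$ everywhere, there is a psd function $F$ of degree at most $2d$ with $\|T_\sigma B-F\|_2\le2^{1-s/2}$.*

*Proof.* Let $\rho:=1-\eta/s$ and $B_0:=B$. Define $H_i:=T_\rho B_i^{1/2}$ and $B_{i+1}:=T_\rho B_i-H_i^2$. Then
$$T_\sigma B=\sum_{i=0}^{s-1}T_\rho^{\,s-1-i}(H_i^2)+B_s .$$
By Lemma 8, every $B_i$ is psd and $\|B_s\|_2\le2^{-s/2}$. By induction $\mathrm{tr}\,B_i\le1$, so $|B_i^{1/2}|\le1$ and $|H_i|\le1$ everywhere.

Lemma 7 gives symmetric functions $E_i$ of degree at most $d$ with
$$\|H_i-E_i\|_4\le\beta:=(s/\eta)^{10}e^{-s/\eta}.$$
For large $s$ we have $3s\beta\le2^{-s/2}$. Hölder's inequality gives $\|H_i^2-E_i^2\|_2\le\beta(2+\beta)\le3\beta$. Take $F:=\sum_iT_\rho^{\,s-1-i}(E_i^2)$. The claim follows because $T_\rho$ preserves psd functions and increases neither the degree nor $\|\cdot\|_2$. $\square$

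### 4.2 Planted Segment Sizes

A random $\hat g\in\Omega^t$ is *$r$-wise uniform* if every set of at most $r$ of its coordinates is uniformly distributed. Functions of degree at most $r$ then have the same mean at $\hat g$ as at $g$.

**Proposition 10.** *Fix $\eta\in(0,1)$ and let $s$ be sufficiently large in terms of $\eta$. Suppose that:*

1. *$\mathcal K$ is a relaxation contained in the box, of size $S\le2^{s/4}-1$;*
2. *$N:\Omega^t\to\mathbb R^n_+$ has degree at most one, and $W(N(g))\le\Delta$ for all $g$, where $\Delta>0$;*
3. *$(x,\hat g)$ is a finitely supported random pair, $\hat g$ is $s^{12}$-wise uniform, and $p(x)$ is a payment vector for every $x$.*

*Then*
$$\mathbb E\,z_{\mathcal K}(N(g))\ge(1-\eta)\,\mathbb E\big[N(\hat g)^\top p(x)\big]-2^{1-s/4}\Delta .$$

*Proof.* Write $z(g):=z_{\mathcal K}(N(g))$. The affine function $p\mapsto z(g)-N(g)^\top p$ is nonnegative on $\mathcal K$. Hence there are positive semidefinite matrices $A(x)$ and $B(g)$, of order at most $S+1$, such that
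$$z(g)-N(g)^\top p(x)=\Delta\,\mathrm{tr}\big(A(x)B(g)\big)\qquad\forall x,g.\tag{2}$$
This is the standard factorization of a lift; see [11]. Indeed, restrict $\mathcal L$ to the affine hull of its feasible set and to the range of a feasible matrix of maximum rank. Slater's condition then holds. By duality, each of our affine functions has the form $\mathrm{tr}(\mathcal L\,Y)+c$ with $Y\succeq0$ and $c\ge0$.

Next we rescale the factors, as in [4]. Restrict all matrices to the sum of the ranges of the $A(x)$. Let $\bar A$ maximize the determinant over the convex hull of the $A(x)$. Optimality gives $\mathrm{tr}(\bar A^{-1}A(x))\le S+1$. After a congruence that preserves (2), we may assume $\bar A=I$. Then $\mathrm{tr}\,A(x)\le S+1$. Moreover $\mathrm{tr}\,B(g)=\mathrm{tr}(\bar AB(g))\le1$, because the left side of (2) is at most $\Delta$.

Take $d$, $\sigma$ and $F$ from Lemma 9. For large $s$ we have $4d\le s^{12}$. Let $H$ be the projection of $T_\sigma B$ onto degree at most $2d$. This projection fixes $F$, so $\|H-F\|_2\le2^{1-s/2}$. The function $|H-F|^2$ has degree at most $4d$, so its mean is the same at $\hat g$ as at $g$. Since $A(x)$ and $F(\hat g)$ are positive semidefinite, the Cauchy–Schwarz inequality gives
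$$\mathbb E\,\mathrm{tr}\big(A(x)H(\hat g)\big)\ge-(S+1)2^{1-s/2}\ge-2^{1-s/4}.\tag{3}$$

Now apply $T_\sigma$ and the same projection to (2), for each fixed $x$. As $N$ has degree at most one, we obtain
$$\Delta\,\mathrm{tr}\big(A(x)H(g)\big)=\tilde z(g)-\big(\sigma N(g)+(1-\sigma)\mathbb EN\big)^\top p(x)\le\tilde z(g)-\sigma N(g)^\top p(x).$$
Here $\tilde z$ has degree at most $2d$ and the same mean as $z$. Substitute $\hat g$, take expectations, and use (3) and $\sigma\ge1-\eta$. $\square$

## 5 The Hard Instances

### 5.1 Labelled Instances and Planted Codewords

Both constructions have the following form. There are values $0<V_1\le\dots\le V_h$ and a set $\Lambda$ of *labels*. Product $j$ carries a set $P_j\subseteq\Lambda$. Segment $i$ has a *level* $\ell(i)\in[h]$, a nonempty set $O_i$ of *own products*, and a set $Q_i\subseteq\Lambda$. It *desires* product $j$ if $j\in O_i$ or $P_j\cap Q_i\ne\emptyset$. We put $R_{ij}:=V_{\ell(i)}$ for desired products and $R_{ij}:=0$ for the others.

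There will be far fewer labels than products. The next lemma lets us bound the optimal revenue by looking only at the labels.

A *chain* is a sequence $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_h\subseteq\Lambda$. There are $(h+1)^{|\Lambda|}$ chains. Given a chain $Z$, let $\lambda(i)$ be the least $\lambda$ with $Q_i\cap Z_\lambda\ne\emptyset$, or $\infty$ if there is none. Define
$$u_i(Z):=\begin{cases}V_{\lambda(i)},&\text{if }\lambda(i)\le\ell(i),\\ V_{\ell(i)},&\text{if }\lambda(i)>\ell(i)\text{ and }P_j\subseteq Z_{\ell(i)}\text{ for some }j\in O_i,\\ 0,&\text{otherwise.}\end{cases}\tag{4}$$

**Lemma 11.** *For every payment vector $p$, there is a chain $Z$ with $p_i\le u_i(Z)$ for all $i$.*

*Proof.* Let $Z_\ell$ be the union of the sets $P_j$ with $\pi_j\le V_\ell$. A segment that pays a positive amount buys a cheapest desired product, at a price of at most $V_{\ell(i)}$. If $\lambda(i)\le\ell(i)$, some desired product costs at most $V_{\lambda(i)}$. If $\lambda(i)>\ell(i)$, the product $j$ that it buys has $P_j\subseteq Z_{\ell(i)}$. Then $P_j\cap Q_i=\emptyset$, so $j\in O_i$. $\square$

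For the rest of the section, put
$$\eta:=\frac\epsilon8,\qquad\kappa:=\Big\lceil\frac{16}\eta\Big\rceil,\qquad k:=\kappa+\Big\lceil\frac{\kappa+1}\eta\Big\rceil,\qquad D:=\lceil h^\eta\rceil,\qquad s:=\lfloor D^{1/24}\rfloor .$$
Asymptotic notation refers to $h\to\infty$, with constants that depend only on $\epsilon$.

For a prime $q\ge k$, let $\Omega:=\mathbb F_q^k$. Let $\mathcal C\subseteq\Omega$ consist of the evaluations of polynomials of degree less than $\kappa$ at $k$ distinct points. This code has $q^\kappa$ words, and any $\kappa$ coordinates of a random word are uniform.

Given tuples $I_1,\dots,I_t\in[D]^k$, choose $x\in\mathbb F_q^D$ and $c_1,\dots,c_t\in\mathcal C$ independently and uniformly. Set
$$\hat g_a:=x_{I_a}+c_a,\qquad a\in[t],\tag{5}$$
where $x_{I_a}$ lists the entries of $x$ indexed by $I_a$. The following expansion argument is familiar from hierarchy lower bounds; see, for instance, [2].

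**Lemma 12.** *Let $t\le h^3$ and choose the tuples $I_a$ independently and uniformly. With probability $1-o(1)$ over this choice, $\hat g$ is $s^{12}$-wise uniform.*

*Proof.* In a family of $r\le\sqrt D$ tuples, call a position *private* if its entry occurs in no other position of the family. Suppose that every tuple in the family has more than $\kappa$ positions that are not private. Then at least $r\kappa/2$ of the $rk$ positions repeat an earlier entry. This has probability at most $2^{rk}(rk/D)^{r\kappa/2}$. Since $D^{\kappa/4}\ge h^4$, the probability that any such family exists is at most
$$\sum_{r\ge1}\big(t\,2^kk^{\kappa/2}D^{-\kappa/4}\big)^r=o(1).$$

Assume that none exists. Every nonempty family of at most $\sqrt D$ tuples then contains a tuple $I_a$ with at most $\kappa$ positions that are not private. Condition on all codewords except $c_a$, and on all entries of $x$ except those in the private positions of $I_a$. This fixes $\hat g_{a'}$ for the other members of the family. The word $c_a$ makes $\hat g_a$ uniform on the positions that are not private, and $x$ independently makes it uniform on the rest. Remove $I_a$ and use induction. Finally, $s^{12}\le\sqrt D$. $\square$

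In both proofs below, $n\le h^3$ and the relaxation has size at most $2^{h^{\eta/25}}$. We first intersect it with the box. This adds $2n$ to its size and does not increase its value. For large $h$, the first hypothesis of Proposition 10 then holds.

### 5.2 Instances on Which One Price Is Nearly Optimal

We first describe the idea. The sets $Q_i$ have the same distribution at every level, so sales made through them earn no more than a random single price. To sell own products to many random segments, the company must put so many labels on sale that almost every $Q_i$ is met. For the planted segments, a $1/q$ fraction of the labels suffices.

*Proof of Theorem 1.* Let $q$ be the least prime with
$$q^{k-\kappa}\ge\Gamma\,(k/\eta)^k/\eta.\tag{6}$$
Then $q\ge k/\eta$ and $q=O(\Gamma^{1/(k-\kappa)})$. Put
$$b:=\lfloor\eta q\rfloor,\qquad L:=\lceil Dq\ln(h+1)/\eta^2\rceil,\qquad t:=hL,\qquad\Lambda:=[D]\times\mathbb F_q .$$

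*The instance.* Assign a level $\ell(a)$ to each $a\in[t]$, using every level $L$ times. For each $a$, choose a uniform tuple $I_a\in[D]^k$, and let $Q_a$ be the set formed by $b$ uniform labels. All these choices are independent.

- For each $a\in[t]$ and $\tau\in\Omega$, there is a product $(a,\tau)$ with labels $(I_{a,\nu},\tau_\nu)$, $\nu\in[k]$.
- For each $a\in[t]$ and $\gamma\in\Omega$, there is a segment $(a,\gamma)$ with level $\ell(a)$, label set $Q_a$, and own products $(a,\gamma-c)$, $c\in\mathcal C$.

By the choice of $k$, we have $q^{k+1}=O(\Gamma^{1+\eta})$. Hence
$$m=n=hLq^k=O(h^{1+2\eta}\,\Gamma\log h),$$
which is at most $h^{1+\epsilon}\Gamma$ for large $h$.

For $g\in\Omega^t$, let $N(g)$ give size $w_{\ell(a)}/L$ to each segment $(a,g_a)$ and zero to the others. This function has degree at most one. For every $g$, we have $W(N(g))=W_0$ and $G(N(g))=G_0$.

*Random sizes.* Fix a chain $Z$ and consider
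$$Y(Z):=\sum_a\frac{w_{\ell(a)}}L\,u_{(a,g_a)}(Z),$$
with the $I_a$, $Q_a$ and $g_a$ all random. The summands are independent and lie in $[0,G_0/L]$.

The index $\lambda(i)$ has the same distribution for all segments. Let $\varphi_\lambda$ be the probability of the value $\lambda$. The first case of (4) contributes to $\mathbb EY(Z)$ the amount
$$\sum_{\lambda=1}^h\varphi_\lambda V_\lambda\sum_{\ell\ge\lambda}w_\ell\le G_0 .$$

For the second case, let $\alpha:=|Z_{\ell(a)}|/|\Lambda|$. For each fixed $c\in\mathcal C$, the $k$ labels of product $(a,g_a-c)$ are independent and uniform, and they are independent of $Q_a$. So this case has probability at most
$$q^\kappa\alpha^k(1-\alpha)^b\le q^\kappa\Big(\frac k{eb}\Big)^k\le q^\kappa\Big(\frac k{\eta q}\Big)^k\le\frac\eta\Gamma ,$$
where we used $b\ge\eta q/2$ and (6). It contributes at most $\eta W_0/\Gamma=\eta G_0$. Thus $\mathbb EY(Z)\le(1+\eta)G_0$.

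By convexity and independence,
$$\mathbb E\exp\big(\eta LY(Z)/G_0\big)\le\exp\big((e^\eta-1)(1+\eta)L\big).$$
Sum this over the $(h+1)^{Dq}$ chains. Lemma 11 and Jensen's inequality give
$$\frac{\mathbb E\,\mathrm{OPT}(N(g))}{G_0}\le\frac{Dq\ln(h+1)}{\eta L}+\frac{e^\eta-1}\eta(1+\eta)\le\eta+(1+\eta)^2\le1+4\eta .$$
By Lemma 12, we can therefore fix the $I_a$ and $Q_a$ so that $\hat g$ is $s^{12}$-wise uniform and
$$\mathbb E_g\,\mathrm{OPT}(N(g))\le(1+5\eta)G_0.\tag{7}$$
This determines $R$.

*Planted sizes.* Given $x$, price each product $(a,x_{I_a})$ at $V_{\ell(a)}$ and all other products above $V_h$. Let every segment buy a cheapest desired product if it can afford one, and let $p(x)$ be the payment vector.

Every product priced at most $V_h$ has its labels in $\{(v,x_v):v\in[D]\}$. This set meets $Q_a$ with probability at most $b/q\le\eta$. By (5), the product $(a,x_{I_a})$ is an own product of segment $(a,\hat g_a)$. When $Q_a$ is not met, it is the only desired product that this segment can afford, and the segment pays $V_{\ell(a)}$. Hence $\mathbb E[N(\hat g)^\top p(x)]\ge(1-\eta)W_0$.

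Proposition 10 with $\Delta:=W_0$ now gives $\mathbb E\,z_{\mathcal K}(N(g))\ge(1-3\eta)W_0$. Together with (7), this yields
$$\mathbb E\left[\Big(1-\frac{z_{\mathcal K}(N(g))}{W_0}\Big)+\Big(\frac{\mathrm{OPT}(N(g))}{G_0}-1\Big)\right]\le8\eta=\epsilon .$$
Both terms are nonnegative for every $g$. So for some $g$, both are at most $\epsilon$. $\square$

### 5.3 Instances with Few Products

To reach a gap close to $m$, we can afford only about one product per level. We therefore plant the solution in the sets $Q_i$ instead of in the own products. Only a fraction of order $q^{-\kappa}$ of the planted segments is then served, which is a small loss in the exponent.

*Proof of Theorem 3.* Put $h:=m$, $V_\ell:=m^\ell$ and $\Lambda:=[D]$. Choose a prime $q$ with $m^{1/k}/2\le q\le m^{1/k}$.

*The instance.* For each $\ell\in[m]$, product $\ell$ carries the set $P_\ell$ formed by $q$ uniform labels. There are $q^k$ segments of level $\ell$, and each has $\ell$ as its only own product. Each segment $a$ receives a uniform tuple $I_a\in[D]^k$, and $Q_a$ is the set of its entries. All these choices are independent. We have $t:=n=mq^k\le m^2$.

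For $g\in\Omega^t$, call segment $a$ *present* if $g_a=0$. Let $N_a(g):=1/V_{\ell(a)}$ for present segments and $N_a(g):=0$ for the others. This function has degree at most one, and $W(N(g))\le m^2$.

*Random sizes.* Let $X$ be the largest number of present segments in one level. The number in a given level is binomial with mean one, so its exponential has mean less than $6$. Therefore $X\le3\ln m$ except with probability at most $6/m^2$.

Call level $\ell$ *lucky* for a chain $Z$ if $P_\ell\subseteq Z_\ell$ and some present segment $a$ of that level has $Q_a\cap Z_\ell=\emptyset$. For a fixed chain, these events are independent over the levels. With $\alpha:=|Z_\ell|/D$, each has probability at most
$$\alpha^q(1-\alpha)^k\le(k/q)^k\le(2k)^k/m .$$
So the number $Y(Z)$ of lucky levels satisfies $\mathbb E\,e^{Y(Z)}=O(1)$. A union bound over the $(m+1)^D$ chains shows that $\max_ZY(Z)=O(D\log m)$, except with probability at most $1/m^2$.

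We now bound $\sum_aN_a(g)u_a(Z)$ for an arbitrary chain, using (4).

- Each present segment with $\lambda(a)<\ell(a)$ contributes at most $1/m$. Together they contribute at most $X$.
- If $\lambda(a)=\ell(a)=\ell$, then $Z_\ell\ne Z_{\ell-1}$. This holds for at most $D$ levels, so these segments contribute at most $DX$.
- Every other contributing segment lies in a lucky level. These contribute at most $Y(Z)X$.

We always have $\mathrm{OPT}(N(g))\le m^2$. Hence Lemma 11 gives
$$\mathbb E\,\mathrm{OPT}(N(g))=O(D\log^2m).\tag{8}$$

Call segment $a$ *clean* if $Q_a\cap P_{\ell(a)}=\emptyset$. A segment fails to be clean with probability at most $kq/D=o(1)$, since $1/k<\eta$. By Markov's inequality and Lemma 12, with probability $1-o(1)$ at least half of the segments are clean and $\hat g$ is $s^{12}$-wise uniform. Fix a choice of the $P_\ell$ and $I_a$ with these two properties for which (8) holds with the expectation taken over $g$ alone. This determines $R$.

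*Planted sizes.* Given $x$, price product $\ell$ at $V_\ell$ if $x_v\ne0$ for all $v\in P_\ell$, and above $V_m$ otherwise. Define $p(x)$ as in the previous proof.

For a clean segment $a$, consider the event that $c_a=0$, that $x$ vanishes on $Q_a$, and that $x$ vanishes nowhere on $P_{\ell(a)}$. Its probability is at least
$$q^{-\kappa}\,q^{-k}(1-1/q)^q\ge q^{-\kappa-k}/4 .$$
On this event $\hat g_a=0$, so the segment is present. Its own product costs $V_{\ell(a)}$, and every product whose labels meet $Q_a$ is priced above $V_m$. The segment thus contributes $1$ to $N(\hat g)^\top p(x)$. Since $\kappa/k\le\eta$,
$$\mathbb E\big[N(\hat g)^\top p(x)\big]\ge mq^{-\kappa}/8\ge m^{1-\eta}/8 .$$

Proposition 10 with $\Delta:=m^2$ gives $\mathbb E\,z_{\mathcal K}(N(g))=\Omega(m^{1-\eta})$. By (8),
$$\mathrm{gap}(\mathcal K)\ge\frac{\mathbb E\,z_{\mathcal K}(N(g))}{\mathbb E\,\mathrm{OPT}(N(g))}=\Omega\!\left(\frac{m^{1-2\eta}}{\log^2m}\right),$$
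which exceeds $m^{1-\epsilon}$ for large $m$. $\square$

## 6 Conclusions

For relaxations that depend only on the reservation prices and have size up to $2^{n^\delta}$, the comparison of a single price with the trivial bound in [12, 16] is essentially the best worst-case certificate in terms of the highest reservation prices. In terms of the dimensions, the best gap is $\min\{m,\sqrt n\}$ up to an arbitrarily small loss in the exponent. Linear programs with $2n+1$ inequalities attain it, while the lifted LP of [16] does not.

These are worst-case results, and they do not cover cutting planes or branching chosen for a particular vector of segment sizes. We have not optimized the exponent $\epsilon/200$.
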